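# Certifying every gapped ground state with one adaptive qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dangniam, Premcharoen, Sripech, and Chotibut recently certified $d$-mode fermionic Gaussian states to infidelity $\epsilon$ from $O(d^2\epsilon^{-1})$ copies, measuring only one qubit per copy adaptively. We show that an energy gap can replace Gaussianity. The unique ground state of any gapped few-body qubit Hamiltonian of bounded interaction strength can be certified from $O(d\epsilon^{-1})$ copies, with single-qubit measurements, one adaptive qubit, and two amplitude queries per copy. Frustration, a sign problem, and arbitrary geometry are allowed. Among tests that always accept the target and have one adaptive qubit, the linear dependence on $d$ is optimal for target-independent bases. The result follows from an operator inequality that needs no gap: the rejection probability is at least a constant times the excess energy density. For gapped chains, the classical processing takes polynomial time and no oracle is needed. For fermions in the Jordan–Wigner encoding, we show that the computational-basis certification walk relaxes in polynomial time for every gapped few-body Hamiltonian. This gives $O(d^2\epsilon^{-1})$ copies for interacting lattice fermions. Finally, we determine the worst-case gap of the four-site walk for Fermion Sampling outputs to be $\Theta(d^{-4})$.

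## I. Introduction

Preparing the ground state of an interacting Hamiltonian is one of the main tasks of a quantum simulator. The usual way to check the result is to estimate the energy, which bounds the infidelity when there is a gap [1, 2]. In a frustrated system the individual terms of the Hamiltonian fluctuate even in the exact ground state, so this check costs of order $\epsilon^{-2}$ copies. The optimal rate $\epsilon^{-1}$ is reached by tests that the target never fails [3].

Such tests are available for frustration-free Hamiltonians [4] and for those without a sign problem [5]. They also exist for arbitrary pure states if every qubit can be measured adaptively [6]. This requires a round of feed-forward per qubit, and some states need exponentially many copies unless a constant fraction of the qubits is adaptive [6].

Dangniam *et al.* [7] showed that one adaptive qubit suffices for all pure fermionic Gaussian states. Their test is governed by a Markov chain, the *certification walk*, whose gap they bound through the zeros of a Pfaffian. They asked whether this link to rapid relaxation is systematic, whether it has a proof in the language of many-body physics, and whether it reaches Gaussian circuits with magic inputs. We show that rapid relaxation follows from a gapped few-body parent Hamiltonian, which addresses all three questions.

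***Results.*** Measure all qubits but one in independent Haar-random bases, and compare the last qubit with its ideal conditional state. Let $\Omega$ be the acceptance operator of this test. Our main result (Theorem 1) is that, for any ground state of a qubit Hamiltonian $H$ with ground energy $E_0$,

$$
\frac{H-E_0}{d}\le w\,(\mathbb 1-\Omega), \tag{1}
$$

where $w$ is the interaction strength per qubit, weighted by the sizes of the terms. With a gap $\Delta$, the sample complexity is therefore

$$
N\le\left\lceil \frac{wd}{\Delta\epsilon}\ln\frac1\delta\right\rceil \tag{2}
$$

at confidence $1-\delta$. For constant $w/\Delta$ this matches the fully adaptive protocol of Ref. [6]. Proposition 1 gives the corresponding lower bounds. An approximate description of the ground state is enough (Theorem 2), so gapped chains can be certified in polynomial time (Corollary 1).

Jordan–Wigner strings can make $w$ large, so we treat fermions in the computational basis. Theorem 3 bounds the gap of the certification walk by the gap of the Hamiltonian, with no assumption on the signs or zeros of the wave function. Theorem 4 treats Fermion Sampling, by an argument that also recovers the Gaussian bound of Ref. [7] with its sharp constant.

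Section II reviews earlier work and Sec. III sets up notation. Section IV states the results, and Sec. V lists what remains open. The longer proofs are in the appendices.

| Approach | Targets | Adaptive qubits | Oracle | Copies |
|---|---|---|---|---|
| Energy witness [1, 2] | Gapped | None | No | $\mathrm{poly}(d)\,\epsilon^{-2}$ |
| Shadow overlap [5, 8] | Gapped, $k$-local, no sign problem | $k$ | Computational basis | $O(d^{k+1}\epsilon^{-1})$ |
| Decision tree [6] | All | Up to $d$ | Product bases | $O(d\epsilon^{-1})$ |
| Dangniam *et al.* [7] | Gaussian, phase-dressed | 1 | No | $O(d^2\epsilon^{-1})$ |
| **Theorem 1** | Gapped qubit systems | 1 | Product bases | $O(d\epsilon^{-1})$ |
| **Corollary 1** | Gapped chains | 1 | No | $O(d\epsilon^{-1})$ |
| **Theorem 3** | Gapped lattice fermions | 1 | Computational basis | $O(d^2\epsilon^{-1})$ |
| **Theorem 4** | Fermion Sampling outputs | 1 | Computational basis | $O(d^4\epsilon^{-1})$ |

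*Table I. Certification protocols at constant confidence, gap, and interaction strength. The oracle column lists the bases in which amplitudes or probabilities of the target are queried.*

## II. Related works

***Verification of ground states.*** Zhu, Li, and Chen [4] verify frustration-free ground states by testing local terms. On bounded-degree graphs they can test many terms at once and obtain a cost independent of $d$. Their method needs local operators that annihilate the target. Inequality (1) supplies a substitute in the frustrated case: one-qubit projectors, controlled by the other outcomes, that annihilate the target and together dominate $H-E_0$.

***Oracle-based certification.*** The test we analyze is not new in form. Huang, Preskill, and Soleimanifar [5] introduced the comparison of conditional states and its link to Markov chains. Du *et al.* [9] randomized the measurement over Pauli bases. They, and Coladangelo, Li, and Slote [10], prove constant gaps for Haar-typical targets, which gives no guarantee for ground states. For gapped ground states, the bound available for this type of test assumes that there is no sign problem [5, 8]. If entangling Gaussian circuits are allowed before readout, certain Gaussian-evolved magic states have a constant-gap test [11].

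***Markov chains from Hamiltonians.*** Bravyi, Gosset, and Liu [12] bound the relaxation time of the Metropolis chain on a ground-state distribution in terms of ratios of neighboring amplitudes. These ratios are controlled when there is no sign problem. Bravyi, Carleo, Gosset, and Liu [13] considered a general bound for the Metropolis chain unlikely. They instead built a continuous-time chain with unbounded rates from the fixed-node construction of ten Haaf *et al.* [14].

Our proof of Theorem 1 starts from the identity underlying that construction. The new step is that random complex bases make the unbounded rates integrable, uniformly in the state. Theorem 3 removes the amplitude-ratio assumption for the Metropolis chain itself. Its closest precursor is the vertex-expansion inequality of Crosson and Bowen [15].

## III. Notation and background

### A. Verification by conditional states

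A test has an acceptance operator $0\le\Omega\le\mathbb 1$. It is *perfectly complete* for the unit vector $\psi$ if $\Omega\psi=\psi$. Its gap $\gamma(\Omega)$ is the smallest eigenvalue of $\mathbb 1-\Omega$ on $\psi^\perp$. Independent copies of average infidelity at least $\epsilon$ all pass with probability at most $e^{-N\gamma(\Omega)\epsilon}$. Hence $\lceil(\gamma(\Omega)\epsilon)^{-1}\ln\delta^{-1}\rceil$ copies suffice [3].

Let $B\subseteq[d]$, and let $z$ be a product vector on the qubits outside $B$. We write $\phi_z=(\langle z|\otimes\mathbb 1_B)\phi$ for the unnormalized conditional vector. When $x$ is a product vector on all qubits, $\phi_x$ is an amplitude. Put

$$
D(\xi,\chi)=\min_{c\in\mathbb C}\|\xi-c\chi\| .
$$

Given an orthonormal product basis $\beta$ outside $B$, define the projector $h_B^\beta$ by

$$
\langle\phi|h_B^\beta|\phi\rangle=\sum_{z\in\beta}D(\phi_z,\psi_z)^2 . \tag{3}
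$$

This is the rejection operator of the test that measures $\beta$ and then projects $B$ onto $\psi_z$, rejecting if $\psi_z=0$. We write $h_B^Z$ when $\beta$ is the computational basis. We write $R_B=\mathbb E_\beta h_B^\beta$ for the average over independent Haar-random single-qubit bases, and $R_j=R_{\{j\}}$.

### B. The certification walk

Let $\pi(x)=|\psi_x|^2$ be the computational-basis distribution, with support $V$. For a list $\mathcal B$ of nonempty subsets of $[d]$, the certification walk $P_{\mathcal B}$ picks $B\in\mathcal B$ uniformly and resamples the bits in $B$ from $\pi$ conditioned on the rest.

Let $f\psi$ denote the vector with entries $f_x\psi_x$. By Eq. (3), $\langle f\psi|h_B^Z|f\psi\rangle$ is the mean conditional variance of $f$ given the bits outside $B$. Its average over $B$ is the Dirichlet form of $P_{\mathcal B}$. Also, $h_B^Z|x\rangle=|x\rangle$ for $x\notin V$. Thus, as in Refs. [5, 7],

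$$
\mathbb E_{B\in\mathcal B}\,h_B^Z\ge\gamma(P_{\mathcal B})\,(\mathbb 1-|\psi\rangle\langle\psi|), \tag{4}
$$

where $\gamma(P)=1-\lambda_2(P)$, taken to be $1$ if $|V|=1$.

## IV. Results

### A. Protocol

> **Algorithm 1.** *Input:* one copy of the lab state, and a list $\mathcal B$.
> 1. Choose $B\in\mathcal B$ uniformly, then $j\in B$ uniformly.
> 2. Measure the qubits outside $B$ in the computational basis, and those in $B\setminus\{j\}$ in independent Haar-random bases. Call the resulting product vector $z$.
> 3. If $\psi_z=0$, reject. Otherwise measure qubit $j$ in a basis containing $\psi_z/\|\psi_z\|$, and accept exactly on that outcome.

The test is perfectly complete, and only step 3 is adaptive. The case $\mathcal B=\{[d]\}$ is the *random-basis test*. It queries two amplitudes, does not use the Hamiltonian, and has

$$
\mathbb 1-\Omega=\frac1d\sum_jR_j .
$$

If instead every set in $\mathcal B$ has at most $k$ elements, step 3 needs at most $2^k$ computational-basis amplitudes.

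On a small block, using one adaptive qubit costs only a constant factor, whatever the state.

**Lemma 1.** *Let $\kappa_b=5b^43^b$. For any $b$-qubit vectors $\xi$ and $\chi$,*

$$
D(\xi,\chi)^2\le\frac{\kappa_b}{b}\sum_{j=1}^b\mathbb E_\beta\sum_{z\in\beta}D(\xi_z,\chi_z)^2,
$$

*where in the $j$th term $\beta$ is a Haar-random product basis of the qubits other than $j$.*

The proof is in Appendix A. Apply the lemma to the pair $(\phi_z,\psi_z)$ for each outcome $z$ outside $B$. With random bases outside $B$, and with computational bases and Eq. (4), we get respectively

$$
R_B\le\frac{\kappa_{|B|}}{|B|}\sum_{j\in B}R_j,
\qquad
\gamma(\Omega)\ge\frac{\gamma(P_{\mathcal B})}{\kappa_k}. \tag{5}
$$

The second inequality holds for Algorithm 1 when all blocks have size at most $k$.

### B. Efficiency bound

Write $H=\sum_BH_B$, where $H_B$ is Hermitian and acts on the nonempty set $B$. Define

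$$
w=20\max_j\sum_{B\ni j}|B|^3\,12^{|B|}\,\|H_B\| .
$$

This is a constant for few-body Hamiltonians of bounded strength per qubit, including summable long-range interactions.

**Theorem 1 (The test dominates the Hamiltonian).** *Let $\psi$ be any ground state of $H$, with energy $E_0$, and let $\Omega$ be its random-basis test. Then*

$$
H-E_0\le wd\,(\mathbb 1-\Omega).
$$

*If $\psi$ is the unique ground state and the gap is $\Delta$, then $\gamma(\Omega)\ge\Delta/(wd)$, and Eq. (2) holds.*

The proof is in Appendix B. In any product basis, the energy of $f\psi$ is bounded by squared differences of $f$ weighted by the *geometric mean* of two neighboring probabilities. The test sees the same differences weighted by roughly the *smaller* probability. The ratio of the two weights diverges like $1/|\psi_x|$ near a zero of the wave function. On a product of Bloch spheres, these zeros have real codimension two, so the divergence is integrable.

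The first statement of the theorem covers gapless and degenerate systems. A state whose energy density exceeds $E_0/d$ by $\epsilon$ is rejected with probability at least $\epsilon/w$ per copy, independently of $d$.

To discuss optimality we use the model of Ref. [6]. An *$a$-adaptive test* draws a set $S$ of at most $a$ qubits and a product basis $\beta$ outside $S$. It measures $\beta$ and then performs an arbitrary outcome-dependent test on $S$.

**Proposition 1.** *Consider perfectly complete $a$-adaptive tests on $d\ge2$ qubits.*

*(i) If the law of $(S,\beta)$ is independent of the target, then $\gamma(\Omega)\le a/d$ for almost every product target.*

*(ii) Some Hamiltonian with $\Delta=1$ and $w\le241$ has a unique ground state for which every such test satisfies*

$$
\gamma(\Omega)\le\frac{(2a+1)(\lceil\log_2d\rceil+1)}{d}.
$$

*Proof.* Perfect completeness forces the final test to accept $\psi_z/\|\psi_z\|$ whenever $\psi_z\ne0$.

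(i) By Fubini's theorem, for almost every product target, almost surely no $\psi_z$ vanishes. Choose $j$ with $\Pr[j\in S]\le a/d$, and replace the $j$th factor of the target by its orthogonal state. The resulting state is accepted whenever $j\notin S$.

(ii) Let $b=\lceil\log_2d\rceil+1$. Product bases on $b$ qubits have $2b$ real parameters. The vectors with at least $b+1$ zero amplitudes in some product basis therefore lie in finitely many smooth images of manifolds of real dimension

$$
2b+2(2^b-b-1)<2\cdot2^b .
$$

They form a null set. Choose a unit vector $\chi=U|0^b\rangle$ outside this set, with $U$ a unitary close to $\mathbb 1$.

Take $m=\lfloor d/b\rfloor\ge d/(2b)$ disjoint blocks of size $b$, and conjugate $\sum_j|1\rangle\langle1|_j$ by $U$ on each. The gap is $1$. The Hamiltonian changes by arbitrarily small block terms, so we can ensure $w\le241$.

As lab state, take the ground state with a uniformly random block replaced by the maximally mixed state on $\chi^\perp$. Rejection requires that this block meets $S$, or that it yields one of the at most $b$ outcomes on which $\chi$ vanishes. The rejection probability is at most $a/m+b/(2^b-1)\le(2a+1)b/d$. ∎

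Part (i) uses only one-body Hamiltonians. Part (ii) allows target-dependent bases and uses weak $O(\log d)$-body terms, which Theorem 1 also covers.

### C. Approximate targets and examples

Exact ground-state amplitudes are seldom available. The next result requires only a vector $\chi$ close to $\psi$ in norm.

Suppose that $H$ is $k$-local, with unique ground state $\psi$ and gap $\Delta$. For $0<\epsilon,\delta<1$ and a unit vector $\chi$, set

$$
\Lambda=\sum_B\|H_B\|,\quad E'=\langle\chi|H|\chi\rangle,\quad \eta=(H-E')\chi,\quad t=\frac{\Delta\epsilon}{16\cdot2^{k/2}} .
$$

The *guarded test* picks $B$ with probability $\|H_B\|/\Lambda$ and $j\in B$ uniformly. It measures all qubits except $j$ in Haar-random bases. It rejects if $\|\eta_z\|>t\|\chi_z\|$, where $z$ is the outcome outside $B$. Otherwise it performs step 3 of Algorithm 1 with $\chi$ in place of $\psi$.

**Theorem 2.** *Let $C=12\cdot4^k\kappa_k$ and $N=\lceil2C\Lambda(\Delta\epsilon)^{-1}\ln\delta^{-1}\rceil$. Assume that*

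$$
\|\chi-\psi\|^2\le\frac{\delta t^2}{10N\Lambda^2}.
$$

*Then $N$ copies of $\psi$ all pass the guarded test with probability at least $1-\delta$. Any $N$ independent copies of average infidelity at least $\epsilon$ all pass with probability at most $\delta$.*

The proof is in Appendix B.

**Corollary 1.** *Consider an open qubit chain with bounded finite-range interactions, a unique ground state, and a constant gap. Given only the Hamiltonian, its ground state can be certified from $O(d\epsilon^{-1}\ln\delta^{-1})$ copies, with one adaptive qubit per copy and $\mathrm{poly}(d,\epsilon^{-1},\delta^{-1})$ randomized classical time.*

*Proof.* Group sites so that the interactions are nearest-neighbor. For such a chain, the algorithm of Landau, Vazirani, and Vidick [16] finds, with high probability and in time $\mathrm{poly}(d,\zeta^{-1})$, a matrix product state within distance $\zeta$ of the ground state. Take this state as $\chi$ in Theorem 2. Product-basis amplitudes of $\chi$ and $H\chi$ are then computable in polynomial time. ∎

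Corollary 1 includes interacting fermionic chains with open ends, since their Jordan–Wigner images have finite range. In higher dimensions, Theorem 1 applies to fermions in a locality-preserving encoding [17] whenever the encoded Hamiltonian has a unique gapped ground state.

### D. Certifying interacting fermions

Under the Jordan–Wigner transformation, a product of $k$ Majorana operators flips a fixed set of at most $k$ bits, up to a phase. Every fermionic Hamiltonian of degree at most $k$ therefore has the form

$$
H=H_{\rm diag}+\sum_{s\in\mathcal B}H^{(s)} . \tag{6}
$$

Here $\mathcal B$ is a list of $M\ge1$ distinct nonempty sets of size at most $k$, and $\langle x|H^{(s)}|y\rangle=0$ unless $y=x\oplus s$. The same is true of $k$-local qubit Hamiltonians.

**Theorem 3 (Energy gap implies rapid relaxation).** *Let $H$ have the form (6). Restrict it to an invariant subspace spanned by computational-basis states, such as a parity or particle-number sector. Suppose that there it has a unique ground state $\psi$, gap $\Delta$, and spectral width $W=\|H-E_0\|$. With $J^2=\sum_s\|H^{(s)}\|^2$,*

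$$
\gamma(P_{\mathcal B})\ge\frac{\Delta^2}{16M\,(4J^2+W\Delta)} .
$$

*The same bound holds for the Metropolis chain for $\pi$ that proposes to flip a uniformly random $s\in\mathcal B$.*

The proof is in Appendix C. For lattice fermions with bounded finite-range interactions, such as the Hubbard model, $M$, $J^2$, and $W$ are $O(d)$. By Eq. (5), a constant gap then gives $O(d^2\epsilon^{-1}\ln\delta^{-1})$ copies, in any dimension and for any ordering of the modes. For molecular Hamiltonians with polynomially bounded coefficients, an inverse-polynomial gap gives $\mathrm{poly}(d)\,\epsilon^{-1}\ln\delta^{-1}$ copies.

### E. Certifying Fermion Sampling outputs

Fermion Sampling [18] applies a Gaussian unitary to copies of $(|0011\rangle+|1100\rangle)/\sqrt2$. Flipping the last two bits of a block is itself a Gaussian unitary, so these outputs are covered by the following theorem.

**Theorem 4.** *Let $U$ be a Gaussian unitary on $d=4m$ modes, let $|u_r|^2+|v_r|^2=1$, and let*

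$$
\psi=U\bigotimes_{r=1}^m\bigl(u_r|0000\rangle+v_r|1111\rangle\bigr).
$$

*If $\mathcal B$ consists of all four-element sets, then*

$$
\gamma(P_{\mathcal B})\ge\frac1{56}\binom d4^{-1}.
$$

*Hence Algorithm 1 certifies $\psi$ from $O(d^4\epsilon^{-1}\ln\delta^{-1})$ copies.*

The proof is in Appendix D. The gap bound is tight up to its constant. If $U=\mathbb 1$ and $u_1v_1\ne0$, only the block $\{1,2,3,4\}$ can change the first bit, so the gap is at most $\binom d4^{-1}$. The theorem concerns the number of copies; it gives no efficient way to compute the amplitudes.

The walk depends only on $\pi$. By the observation of Ref. [7], Theorems 3 and 4 therefore remain valid after arbitrary diagonal phases are applied to the target.

## V. Summary and Discussion

A gapped few-body parent Hamiltonian suffices for certification at the optimal rate $\epsilon^{-1}$ with one adaptive qubit. For qubit Hamiltonians of bounded strength the cost is linear in $d$, because the rejection operator dominates the energy density. Several questions remain.

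***Linear cost for fermions.*** In the Jordan–Wigner encoding we obtain $d^2$ rather than $d$ beyond one dimension. Random bases disturb the strings, while the computational basis does not smooth the zeros of $\psi$. We also have not improved the $d^2$ bound of Ref. [7] for arbitrary Gaussian states.

***Robustness.*** A gap of order $1/d$ guarantees tolerance only to infidelity of order $\epsilon/d$. By Proposition 1, a constant gap throughout the class of Theorem 1 requires $\Omega(d/\log d)$ adaptive qubits. We do not know whether fully adaptive single-qubit measurements achieve it.

***Pauli bases and constants.*** The proof of Theorem 1 needs a continuous distribution of bases, and the case of random Pauli bases is open. Our constants are large and have not been optimized.

## References

1. M. Cramer *et al.*, Efficient quantum state tomography, Nat. Commun. **1**, 149 (2010).
2. D. Hangleiter, M. Kliesch, M. Schwarz, and J. Eisert, Direct certification of a class of quantum simulations, Quantum Sci. Technol. **2**, 015004 (2017).
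3. S. Pallister, N. Linden, and A. Montanaro, Optimal verification of entangled states with local measurements, Phys. Rev. Lett. **120**, 170502 (2018).
4. H. Zhu, Y. Li, and T. Chen, Efficient verification of ground states of frustration-free Hamiltonians, Quantum **8**, 1221 (2024).
5. H.-Y. Huang, J. Preskill, and M. Soleimanifar, Certifying almost all quantum states with few single-qubit measurements, arXiv:2404.07281.
6. M. Gupta, W. He, and R. O'Donnell, Few single-qubit measurements suffice to certify any quantum state, arXiv:2506.11355.
7. N. Dangniam, L. Premcharoen, M. Sripech, and T. Chotibut, Certifying fermionic Gaussian states (and a little more) with optimal precision dependence, arXiv:2609.28233.
8. L. Mao, S. Chen, H.-Y. Huang, J. Preskill, and S. Zhou, Near-optimal quantum metrology with few-qubit measurements, arXiv:2608.01617.
9. Z. Du, J. Liu, E. X. Huber, Z.-W. Liu, and X. Ma, Certifying localizable quantum properties with constant sample complexity, arXiv:2509.17580.
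10. A. Coladangelo, J. Li, and J. Slote, Robust quantum state certification and uncertainty principles for total influence, arXiv:2607.27184.
11. E. Amidi, A. Asadian, and A. Hamed Moosavian, Copy-optimal and fast learning of structured fermionic states under general quadratic evolution, arXiv:2610.08723.
12. S. Bravyi, D. Gosset, and Y. Liu, How to simulate quantum measurement without computing marginals, Phys. Rev. Lett. **128**, 220503 (2022).
13. S. Bravyi, G. Carleo, D. Gosset, and Y. Liu, A rapidly mixing Markov chain from any gapped quantum many-body system, Quantum **7**, 1173 (2023).
14. D. F. B. ten Haaf *et al.*, Proof for an upper bound in fixed-node Monte Carlo for lattice fermions, Phys. Rev. B **51**, 13039 (1995).
15. E. Crosson and J. Bowen, Quantum ground state isoperimetric inequalities for the energy spectrum of local Hamiltonians, arXiv:1703.10133.
16. Z. Landau, U. Vazirani, and T. Vidick, A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians, Nat. Phys. **11**, 566 (2015).
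17. F. Verstraete and J. I. Cirac, Mapping local Hamiltonians of fermions to local Hamiltonians of spins, J. Stat. Mech. P09012 (2005).
18. M. Oszmaniec, N. Dangniam, M. E. S. Morales, and Z. Zimborás, Fermion Sampling: a robust quantum computational advantage scheme using fermionic linear optics and magic input states, PRX Quantum **3**, 020328 (2022).

## Appendix A: Random product vectors

**Lemma 2.** *Let $\chi$ be a unit vector on at least $m$ qubits. Let $x$ be a product of independent Haar-random unit vectors on $m$ of them. For $0<s<1$,*

$$
\mathbb E\,\|\chi_x\|^{-2s}\le(1-s)^{-m},\qquad \mathbb E\ln\|\chi_x\|^2\ge-m .
$$

*Proof.* Projecting one qubit at a time gives $\|\chi_x\|^2=\prod_i\langle x_i|\rho_i|x_i\rangle$. Here $\rho_i$ is a one-qubit density matrix determined by $x_1,\dots,x_{i-1}$. Given those vectors, the $i$th factor equals $\lambda T+(1-\lambda)(1-T)$, where $\lambda$ is an eigenvalue of $\rho_i$ and $T$ is uniform on $[0,1]$. So any convex function $F$ of this factor has conditional mean at most $\int_0^1F$. Take $F(u)=u^{-s}$ and $F(u)=-\ln u$, and iterate. ∎

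*Proof of Lemma 1.* The case $\chi=0$ is immediate. Otherwise, both sides are unchanged by rescaling $\chi$ or adding a multiple of $\chi$ to $\xi$, and both are quadratic in $\xi$. We may therefore take $\chi$ and $\xi$ orthonormal.

Let $x,y$ be independent Haar-random product vectors, and put $f(x)=\xi_x/\chi_x$. Then

$$
f(x)-f(y)=\frac{(\xi-f(y)\chi)_x}{\chi_x},\qquad\|\xi-f(y)\chi\|\ge1 .
$$

For fixed $y$, Lemma 2 shows that the logarithm of the squared modulus of the numerator has mean at least $-b$. For the denominator, $\mathbb E\ln|\chi_x|^2\le\ln\mathbb E|\chi_x|^2=-b\ln2$. Jensen's inequality gives

$$
\mathbb E|f(x)-f(y)|^{1/2}\ge(2/e)^{b/4}. \tag{A1}
$$

Now change $x$ into $y$ one factor at a time. At step $j$ the other factors form a Haar-random product vector $z$, independent of $x_j$ and $y_j$. Put $r_j=D(\xi_z,\chi_z)$, so that $|\det(\xi_z,\chi_z)|=r_j\|\chi_z\|$. Then

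$$
|f(z,x_j)-f(z,y_j)|
=\frac{|\det(\xi_z,\chi_z)|\,|\det(x_j,y_j)|}{|\langle x_j|\chi_z\rangle|\,|\langle y_j|\chi_z\rangle|}
\le\frac{r_j}{\|\chi_z\|\sqrt{TT'}},
$$

where, given $z$, the variables $T$ and $T'$ are independent and uniform on $[0,1]$. We have $\mathbb E(TT')^{-1/4}=16/9$. Hölder's inequality and Lemma 2 with $s=1/3$ give

$$
\mathbb E|f(z,x_j)-f(z,y_j)|^{1/2}\le\frac{16}9\,(\mathbb Er_j^2)^{1/4}\Bigl(\frac32\Bigr)^{3(b-1)/4}.
$$

The square root is subadditive, so the sum of these bounds over $j$ is at least the right side of (A1). Take fourth powers and use $(\sum_ja_j^{1/4})^4\le b^3\sum_ja_j$. This yields

$$
1\le\Bigl(\frac{16}9\Bigr)^4\frac{16}{27}\Bigl(\frac{27e}{32}\Bigr)^b\,b^3\sum_j2^{b-1}\mathbb Er_j^2
\le5b^33^b\sum_j2^{b-1}\mathbb Er_j^2 .
$$

Each of the $2^{b-1}$ vectors of a random product basis is a Haar-random product vector. Hence $2^{b-1}\mathbb Er_j^2$ is the $j$th term in the lemma. ∎

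## Appendix B: Proofs of Theorems 1 and 2

Let $K=H-E_0\ge0$. Fix unit vectors $\phi$ and $\chi$, where $\chi$ need not be an eigenvector. Draw a Haar-random product basis of all $d$ qubits. By Lemma 2, almost surely no amplitude $\chi_x$ vanishes. Put $f_x=\phi_x/\chi_x$.

***Step 1: an energy bound in each basis.*** For a real function $u$, the identity $u_xu_y=\frac12(u_x^2+u_y^2)-\frac12(u_x-u_y)^2$ gives

$$
\langle u\chi|K|u\chi\rangle=\operatorname{Re}\sum_xu_x^2\,\overline{\chi_x}(K\chi)_x-\frac12\sum_{x,y}(u_x-u_y)^2\,\overline{\chi_x}H_{xy}\chi_y .
$$

Write $f=u+iv$ with $u,v$ real. Since $K\ge0$,

$$
\langle\phi|K|\phi\rangle\le2\langle u\chi|K|u\chi\rangle+2\langle v\chi|K|v\chi\rangle .
$$

Therefore

$$
\langle\phi|K|\phi\rangle\le2\operatorname{Re}\sum_x|\phi_x|^2\frac{(K\chi)_x}{\chi_x}+\sum_BG_B, \tag{B1}
$$

where

$$
G_B=-\sum_{x,y}|f_x-f_y|^2\,\overline{\chi_x}(H_B)_{xy}\chi_y .
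$$

***Step 2: one term.*** Fix $B$, and let $z$ denote the part of $x$ outside $B$. Choose numbers $c_z$ that do not depend on the bases inside $B$. Define

$$
\xi^B_z=\phi_z-c_z\chi_z,\qquad m_B(x)=\frac{\|\chi_z\|}{|\chi_x|}\ge1,\qquad S_B=\sum_xm_B(x)\,|\xi_x^B|^2 .
$$

The operator $H_B$ connects only basis vectors with the same $z$. We may thus replace $f$ in $G_B$ by $g_x=f_x-c_z=\xi^B_x/\chi_x$. Expanding $|g_x-g_y|^2$ gives

$$
G_B=\langle g\chi|H_B|g\chi\rangle+\langle\bar g\chi|H_B|\bar g\chi\rangle-2\operatorname{Re}\sum_x|\xi_x^B|^2\frac{(H_B\chi)_x}{\chi_x}.
$$

Here $\|g\chi\|^2=\|\bar g\chi\|^2=\|\xi^B\|^2\le S_B$, and $|(H_B\chi)_x|\le\|H_B\|\,\|\chi_z\|$. Hence

$$
G_B\le4\|H_B\|\,S_B . \tag{B2}
$$

***Step 3: averaging.*** Condition on the bases outside $B$, which fixes every $\chi_z$ and $\xi^B_z$. Each $z$ contributes $2^{|B|}$ terms to $S_B$. In each of them $|\xi_x^B|\le\|\xi_z^B\|$, and $\mathbb E\,m_B(x)\le2^{|B|}$ by Lemma 2 with $s=1/2$. So

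$$
\mathbb E\,S_B\le4^{|B|}\,\mathbb E\|\xi^B\|^2 . \tag{B3}
$$

*Proof of Theorem 1.* Take $\chi=\psi$, so that the first term of (B1) vanishes. Let $c_z$ minimize $\|\phi_z-c\psi_z\|$. Then $\mathbb E\|\xi^B\|^2=\langle\phi|R_B|\phi\rangle$. The left side of (B1) does not depend on the basis, and $\phi$ is arbitrary. Averaging (B1) and using (B2), (B3), and Eq. (5) gives

$$
K\le\sum_B4^{|B|+1}\|H_B\|R_B
\le\sum_j\sum_{B\ni j}20|B|^312^{|B|}\|H_B\|R_j
\le w\sum_jR_j .
$$

The right side is $wd(\mathbb 1-\Omega)$. In the gapped case, $K\ge\Delta(\mathbb 1-|\psi\rangle\langle\psi|)$ gives the bound on $\gamma(\Omega)$. ∎

*Proof of Theorem 2.* Put $\zeta=\|\chi-\psi\|$. Since $K\psi=0$ and $\|K\|\le2\Lambda$,

$$
E'-E_0\le2\Lambda\zeta^2,\qquad\|\eta\|\le\|K\chi\|\le2\Lambda\zeta .
$$

Also $t\le\Lambda$, so the hypothesis implies $\zeta^2\le t/\Lambda\le\Delta\epsilon/(16\Lambda)$.

*Completeness.* The state $\chi$ is rejected only when $\|\eta_z\|>t\|\chi_z\|$, which has probability at most $\|\eta\|^2/t^2$. By the triangle inequality, $\psi$ is rejected with probability at most

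$$
\frac{2\|\eta\|^2}{t^2}+2\zeta^2\le\frac{10\Lambda^2\zeta^2}{t^2}\le\frac\delta N .
$$

*Soundness.* Set $c_z=0$ if $\|\eta_z\|>t\|\chi_z\|$. Otherwise let $c_z$ minimize $\|\phi_z-c\chi_z\|$. In both cases $|c_z|\,\|\chi_z\|\le\|\phi_z\|$. By Lemma 1, the guarded test conditioned on $B$ rejects $\phi$ with probability at least $\mathbb E\|\xi^B\|^2/\kappa_k$.

Let $\ell_x=|\eta_x/\chi_x|$. The first term of (B1) is at most $2\sum_x|\phi_x|^2\ell_x+2(E'-E_0)$. Put $L_x=2\sum_B\|H_B\|m_B(x)$. Since $|E'|\le\Lambda$, we have $L_x\ge\max(\ell_x,2\Lambda)$, and so

$$
\ell_x\le L_x\min\Bigl(1,\frac{\ell_x}{2\Lambda}\Bigr).
$$

In the term of $L_x$ indexed by $B$, use $|\phi_x|^2\le2|\xi_x^B|^2+2|c_z\chi_x|^2$. Bound the minimum by its first entry for the first part, and by its second entry for the second part. This gives

$$
|\phi_x|^2\ell_x\le\sum_B\|H_B\|\Bigl(4m_B(x)|\xi_x^B|^2+\frac2\Lambda|c_z|^2\|\chi_z\|\,|\eta_x|\Bigr).
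$$

If $c_z\ne0$, the sum of $|\eta_x|$ over the $x$ extending $z$ is at most $2^{k/2}t\|\chi_z\|$. Hence

$$
\sum_x|\phi_x|^2\ell_x\le4\sum_B\|H_B\|S_B+2^{k/2+1}t .
$$

Let $p(\phi)$ be the rejection probability. Combining the last bound with (B1)–(B3),

$$
\langle\phi|K|\phi\rangle\le12\cdot4^k\kappa_k\Lambda\,p(\phi)+2^{k/2+2}t+4\Lambda\zeta^2\le C\Lambda\,p(\phi)+\frac{\Delta\epsilon}2 .
$$

By linearity this also holds for mixed states. Copies of average infidelity at least $\epsilon$ thus have average rejection probability at least $\Delta\epsilon/(2C\Lambda)$. They all pass with probability at most $\exp[-N\Delta\epsilon/(2C\Lambda)]\le\delta$. ∎

## Appendix C: Proof of Theorem 3

We work in the computational basis. Let $\phi=f\psi$ be a unit vector supported on $V$ and orthogonal to $\psi$, so that $\mathrm{Var}_\pi f=1$. For two strings put

$$
e_{xy}=D\bigl((\phi_x,\phi_y),(\psi_x,\psi_y)\bigr).
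$$

This vanishes unless $x,y\in V$, and in that case

$$
e_{xy}^2=\frac{\pi(x)\pi(y)}{\pi(x)+\pi(y)}\,|f_x-f_y|^2 .
$$

Let $\mathcal E_s$ be the sum of $e_{xy}^2$ over the unordered pairs with $x\oplus y=s$. Minimizing over $c$ separately on each pair can only lower Eq. (3), so

$$
\mathcal E_s\le\langle\phi|h_B^Z|\phi\rangle\qquad\text{whenever }s\subseteq B. \tag{C1}
$$

Put $\mathcal E=\sum_{s\in\mathcal B}\mathcal E_s$. By (C1), the Dirichlet form of $P_{\mathcal B}$ is at least $\mathcal E/M$. The same holds for the Metropolis chain, whose edge weights are $\min(\pi(x),\pi(y))/M$. It remains to bound $\mathcal E$ from below.

Call $x\in V$ *exposed* if $|\phi_x|\le2e_{x,x\oplus s}$ for some $s\in\mathcal B$. Write $\phi=\phi'+\phi''$, where $\phi'$ is the restriction to the exposed strings. Each pair has two endpoints, so $\|\phi'\|^2\le8\mathcal E$.

Let $K=H-E_0$ on the sector, and let $Q=\langle\phi|K|\phi\rangle\ge\Delta$. The Cauchy–Schwarz inequality for $K\ge0$ gives

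$$
|\langle\phi'|K|\phi\rangle|\le\sqrt{8W\mathcal E\,Q}\le\frac Q2+4W\mathcal E . \tag{C2}
$$

Now suppose that $x\in V$ is not exposed. Subtracting $f_x(K\psi)_x=0$ removes the diagonal term:

$$
(K\phi)_x=\sum_{s\in\mathcal B}\langle x|H^{(s)}|y\rangle\,(\phi_y-f_x\psi_y),\qquad y=x\oplus s .
$$

Let $c(\psi_x,\psi_y)$ be the orthogonal projection of $(\phi_x,\phi_y)$ onto the line through $(\psi_x,\psi_y)$. Then $|c\psi_x|\ge|\phi_x|-e_{xy}>|\phi_x|/2$. Consequently

$$
|\phi_y-f_x\psi_y|=e_{xy}\frac{\|c(\psi_x,\psi_y)\|}{|c\psi_x|}\le2e_{xy}\frac{\|(\phi_x,\phi_y)\|}{|\phi_x|}.
$$

Multiply by $|\phi_x|\,\|H^{(s)}\|$ and sum over $x$ and $s$. Each pair is counted at most twice, and for fixed $s$ the pairs are disjoint. Two applications of Cauchy–Schwarz give

$$
|\langle\phi''|K|\phi\rangle|\le4\sum_s\|H^{(s)}\|\sqrt{\mathcal E_s}\le4J\sqrt{\mathcal E}. \tag{C3}
$$

Adding (C2) and (C3), we obtain

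$$
\Delta\le Q\le8J\sqrt{\mathcal E}+8W\mathcal E\le\frac\Delta2+\Bigl(\frac{32J^2}\Delta+8W\Bigr)\mathcal E .
$$

Thus $\mathcal E\ge\Delta^2/(64J^2+16W\Delta)$. ∎

## Appendix D: A short proof for Gaussian states, and proof of Theorem 4

We keep the notation $\phi=f\psi$, $e_{xy}$, and $\mathcal E_s$ from Appendix C. Suppose that operators $A_\mu$ annihilate $\psi$. For each string $y$, define the linear map $T_y\xi=(\langle y|A_\mu|\xi\rangle)_\mu$. For any numbers $c_y$,

$$
\sum_\mu\|A_\mu\phi\|^2=\sum_y\|T_y(\phi-c_y\psi)\|^2 . \tag{D1}
$$

***Gaussian states.*** We first rederive the theorem of Ref. [7]. Let the $A_\mu$ be the $d$ quasiparticle annihilation operators of a pure Gaussian state $\psi$. The vector $\phi$ is orthogonal to $\psi$ and has the same parity, so it contains at least two quasiparticles. The left side of (D1) is therefore at least $2$.

The map $T_y$ involves only the set $\mathcal N(y)$ of strings at distance one from $y$. Moreover $\|T_y\|\le1$, because every unit-norm combination of the $A_\mu$ is an annihilation operator. With the best choice of $c_y$, the $y$th term of (D1) is at most

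$$
\sum_{\{x,x'\}\subseteq\mathcal N(y)\cap V}\frac{\pi(x)\pi(x')}{\pi(\mathcal N(y))}|f_x-f_{x'}|^2\le\sum_{\{x,x'\}\subseteq\mathcal N(y)}e_{xx'}^2 .
$$

A pair at distance two lies in exactly two of the sets $\mathcal N(y)$. Hence $\sum_{|s|=2}\mathcal E_s\ge1$, and the two-site walk has gap at least $\binom d2^{-1}$.

*Proof of Theorem 4.* For $d=4$ the gap is $1$, so assume $d\ge8$.

***Step 1: annihilators.*** Consider one input block $\chi=u|0000\rangle+v|1111\rangle$. It is annihilated by the twelve operators $a_p^\dagger a_q$ with $p\ne q$, and by

$$
A=u\,a_2a_1-v\,a_3^\dagger a_4^\dagger .
$$

The sum of $A_\mu^\dagger A_\mu$ over these thirteen operators is $n(4-n)+A^\dagger A$, where $n$ counts the particles in the block. The operator $A^\dagger A$ preserves the span of $|0000\rangle$ and $|1111\rangle$, and equals $\mathbb 1-|\chi\rangle\langle\chi|$ there. On the orthogonal complement, $n(4-n)\ge3$. So the sum is at least $\mathbb 1-|\chi\rangle\langle\chi|$.

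Let the $A_\mu$ be these operators for all blocks, conjugated by $U$. They annihilate $\psi$, and the left side of (D1) is at least $1$.

***Step 2: the maps $T_y$.*** The $A_\mu$ are traceless and quadratic in the Majorana operators. They are orthogonal for the inner product $2^{-d}\operatorname{Tr}(X^\dagger Y)$, and each has squared norm $1/4$. Let $O=\sum_\mu\lambda_\mu A_\mu$ with $\|\lambda\|=1$. The coefficients of $O$ on the quadratic Majorana monomials then have squared moduli summing to $1/4$.

Four of these monomials flip any given pair of bits, and $d$ of them are diagonal. By Cauchy–Schwarz,

$$
\sum_{x\ne y}|\langle y|O|x\rangle|^2\le1,\qquad|\langle y|O|y\rangle|^2\le d/4 .
$$

Maximizing over $\lambda$ gives, for every vector $\xi$,

$$
\|T_y\xi\|^2\le2\sum_{x:\,|x\oplus y|=2}|\xi_x|^2+\frac d2|\xi_y|^2 .
$$

Let $x^*$ maximize $\pi$ among $y$ and the strings at distance two from $y$. If this maximum is zero, then $T_y\phi=0$. Otherwise take $c_y=f_{x^*}$. For each of these strings $x$, we have $|\phi_x-c_y\psi_x|^2\le2e_{xx^*}^2$, since $\pi(x)\le\pi(x^*)$. The $y$th term of (D1) is thus at most

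$$
4\sum_{x:\,|x\oplus y|=2}e_{xx^*}^2+d\,e_{yx^*}^2 .
$$

***Step 3: counting.*** A pair at distance four occurs for at most six values of $y$, each time with weight $4$. A pair at distance two occurs with weight at most $d$ when $y$ is one of its endpoints. It occurs with weight $4$ for at most $2(d-2)$ other values of $y$. Hence

$$
1\le24\sum_{|s|=4}\mathcal E_s+10d\sum_{|s|=2}\mathcal E_s .
$$

Each two-element set lies in $\binom{d-2}2$ blocks of size four, and each block contains six such sets. By (C1), for $d\ge8$,

$$
1\le\Biggl(24+\frac{60d}{\binom{d-2}2}\Biggr)\sum_{|B|=4}\langle\phi|h_B^Z|\phi\rangle\le56\sum_{|B|=4}\langle\phi|h_B^Z|\phi\rangle .
$$

Dividing by $\binom d4$ gives the gap bound, and Eq. (5) gives the number of copies. ∎
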